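# Continuous representations of complete integer recourse models: a series-parallel trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how closely a complete, pure integer recourse model can be reproduced by its LP relaxation under a different right-hand side distribution, the same one for all cost vectors. Let the recourse matrix be integer, with relatively prime entries in each row. An exact representation exists for some distribution if and only if the matrix is series-parallel. In that case it exists after an explicit bounded perturbation of any distribution with finite mean. For normal right-hand sides with covariance $\sigma^2I$, the smallest attainable uniform error is exponentially small in $\sigma^2$ for series-parallel matrices, of exact order $1/\sigma$ for all other totally unimodular matrices, and of order $1$ for the remaining matrices.

## 1. Introduction

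The subject of this paper is the two-stage problem

$$\min_x\ \{cx+Q_q(Tx):x\in F\},$$

where, for $z,s\in\mathbb R^m$,

$$Q_q(z):=\mathbb E\,v_q(\omega-z),\qquad v_q(s):=\min\{qy: Wy\ge s,\ y\in\mathbb Z^n_+\}. \tag{1}$$

The function $Q_q$ is usually not convex. Van der Vlerk [14] proposed to drop integrality and to compensate by changing the distribution of $\omega$. If $v_q^{LP}$ is the value function of the LP relaxation, this replaces $Q_q$ by

$$Q_q^\varphi(z):=\mathbb E\,v_q^{LP}(\varphi-z)$$

for a suitable random vector $\varphi$. His $\alpha$-approximations use $\varphi=\lceil\omega-\alpha\rceil+\alpha$, which does not depend on $q$. The result is an ordinary continuous recourse problem of the same size.

For simple recourse, $W=I$, such a replacement is exact for a large class of distributions [6]. Related results cover multiple simple recourse and one-row mixed-integer models [15, 16]. For totally unimodular (TU) matrices, [14] states that a suitable $\alpha$ yields the convex hull of $Q_q$. Romeijnders, van der Vlerk and Klein Haneveld [11] showed that this holds only in exceptional cases. They derived error bounds instead, of order $1/\sigma$ for distributions of spread $\sigma$, which are tight for worst-case distributions [11, 12]. For general $W$, bounds of the same order have been obtained by also changing the second-stage problem [8, 10]; see [7] for a recent analysis in terms of residuals.

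As far as we know, two basic questions have remained open. For which $W$ can a change of distribution reproduce integer recourse exactly? And when it cannot, how small can the error be made? To make this precise, define

$$e(\omega,\varphi):=\sup_{\|q\|\le1}\ \sup_{z\in\mathbb R^m}|Q_q(z)-Q_q^\varphi(z)|,\qquad e(\omega):=\inf_\varphi e(\omega,\varphi),$$

where $q$ ranges over the cost vectors for which $v_q$ is finite. No structure is imposed on $\varphi$. Under the assumptions of Section 2 we answer both questions for every $W$ (Theorem 6.2). In the table, $\omega_\sigma$ is normal with covariance $\sigma^2I$, $\sigma\ge1$.

| Recourse matrix | Is $e(\omega,\varphi)=0$ possible? | $e(\omega_\sigma)$ |
|---|---|---|
| series-parallel | yes | $O(\exp(-2\pi^2\sigma^2/\lVert W\rVert^2))$ |
| TU, not series-parallel | no | $\Theta(1/\sigma)$ |
| not TU | no | $\Theta(1)$ |

The first line rests on an exact identity (Theorem 4.2) that needs no separability. The second line shows that $\alpha$-approximations have the optimal order for all other TU matrices. For each of those matrices we also find a single cost vector for which no $\varphi$ is exact, even up to a constant, whenever $\omega$ has finite variance.

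Several classical ideas enter. Removing rounding errors by uniform noise is the principle of dither [13] and of the Lovász extension [9]. The law of our perturbation is a box spline, and box splines are known to connect lattice sums with integrals for unimodular systems [5].

## 2. Assumptions

Throughout we assume the following.

(i) $W$ is an integer $m\times n$ matrix, and the entries of each row have greatest common divisor $1$. For rational $W$ this is achieved by scaling the constraints.

(ii) The recourse is complete. Equivalently, $Wy>0$ for some $y>0$.

(iii) The recourse is sufficiently expensive: $\lambda W\le q$ for some $\lambda\ge0$. We call such $q$ *admissible*.

(iv) All random vectors, including $\varphi$, have finite mean.

The symbols $U,U',U_0$ denote variables or vectors with independent components, uniform on $[-\frac12,\frac12]$ and independent of everything else. We write $\mathbf 1$ for the all-ones vector and $\|\cdot\|$ for the Euclidean or spectral norm. Constants $C$ depend only on $W$ and may change from line to line. Put

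$$A:=\begin{pmatrix}I\\ W\end{pmatrix},\qquad X:=(W,\,-I),$$

and denote the rows of $A$ by $a_e$ and the columns of $X$ by $x_e$, $e=1,\dots,n+m$.

The admissible vectors are $q=\pi A$ with $\pi\ge0$. By (ii) there is a constant $L$ such that $\|\pi\|_1\le L\|\pi A\|$ for all $\pi\ge0$. By duality, $v_q^{LP}$ is then $L\|q\|$-Lipschitz in the maximum norm. The proximity theorem of [4] gives

$$0\le v_q-v_q^{LP}\le C\|q\|. \tag{2}$$

If $W$ is TU, then $v_q(s)=v_q^{LP}(\lceil s\rceil)$, as in [14].

**Definition 2.1** *A matrix with entries $0,\pm1$ is* series-parallel *if it can be reduced to the empty matrix by repeatedly deleting a row or column that is zero, is a unit vector up to sign, or equals another row or column up to sign.*

Series-parallel matrices are TU. The order of the deletions is immaterial, and the property can be tested in expected linear time [17]. We use the following known theorem; see [3] and [17, Corollary 4 and Section 4].

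*If $W$ is TU and not series-parallel, then the column matroid of $X$ has the graphic matroid of $K_4$ as a minor.*

REMARK. Keeping $q$ and $W$ unchanged in $Q_q^\varphi$ is no restriction. Let $v'$ be any finite LP value function $\min\{q'y:W'y\ge s,\ y\ge0\}$ on $\mathbb R^m$, and suppose that $\mathbb E\,v'(\varphi-z)-Q_q(z)$ is bounded. Taking $z=-ks$, dividing by $k$ and letting $k\to\infty$ gives $v'=v_q^{LP}$.

## 3. Properties of the expected minimum over a shifted lattice

Let $\mathcal F$ be the class of locally bounded Borel functions $f:\mathbb R\to\mathbb R$ for which

$$\bar f(x):=\mathbb E f(x+U)$$

is convex and superlinear, that is, $\bar f(x)/|x|\to\infty$ as $|x|\to\infty$. A function on $t+\mathbb Z$ is called convex if its successive differences are nondecreasing.

**Lemma 3.1** *Let $f\in\mathcal F$, and let $x^*$ minimize $\bar f$.*

*(a) For almost every $t$, the function $f$ is convex on $t+\mathbb Z$ and attains its minimum there at the point nearest to $x^*$. In particular, $\mathbb E\min_{x\in U+\mathbb Z}f(x)=\min\bar f$.*

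*(b) Every convex superlinear $h:\mathbb R\to\mathbb R$ equals $\bar f_0$ for some $f_0\in\mathcal F$.*

PROOF. We have $\bar f'(x)=f(x+\frac12)-f(x-\frac12)$ almost everywhere. For almost every $t$ this holds at all $x\in t+\frac12+\mathbb Z$. These differences are nondecreasing, nonpositive for $x<x^*$ and nonnegative for $x>x^*$. Since the point of $U+\mathbb Z$ nearest to $x^*$ is uniform on $[x^*-\frac12,x^*+\frac12]$, (a) follows.

For (b), set $f_0=0$ on $[0,1)$ and extend it by $f_0(x+1)=f_0(x)+h'_+(x+\frac12)$. Then $\bar f_0-h$ is constant, and we subtract this constant. $\square$

The next lemma eliminates one integer variable at the price of one uniform perturbation.

**Lemma 3.2** *Let $f_1,f_2,f\in\mathcal F$ satisfy $\bar f(s)=\min_x\{\bar f_1(x)+\bar f_2(s-x)\}$. Let $g:\tau+\mathbb Z\to\mathbb R$ be convex and bounded below. Then*

$$\mathbb E\min_{k\in\tau+\mathbb Z,\ x\in U+\mathbb Z}\{f_1(x)+f_2(k-x)+g(k)\}=\mathbb E\min_{k\in\tau+\mathbb Z}\{f(k+U)+g(k)\}. \tag{3}$$

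PROOF. Let $\hat g$ be the piecewise linear interpolant of $g$. Let $(s_1,s_2)$ minimize $\bar f_1(s_1)+\bar f_2(s_2)+\hat g(s_1+s_2)$, and put $s=s_1+s_2$. There is a $p\in\partial\bar f_1(s_1)\cap\partial\bar f_2(s_2)$ with $-p\in\partial\hat g(s)$.

Subtract the linear function with slope $p$ from $f_1,f_2,f$, and add it to $g$. As $\mathbb EU=0$, neither side of (3) changes. Now $s_i$ minimizes $\bar f_i$, and $s$ minimizes both $\bar f$ and $\hat g$. Since $\hat g$ is linear between lattice points,

$$g(k)=\hat g(s)=\min g\qquad\text{for all }k\in\tau+\mathbb Z\text{ with }|k-s|<1. \tag{4}$$

Let $x_1\in U+\mathbb Z$ be nearest to $s_1$, and let $x_2\in\tau-U+\mathbb Z$ be nearest to $s_2$. Almost surely, $k=x_1+x_2$ satisfies $|k-s|<1$. By Lemma 3.1 and (4), the pair $(k,x_1)$ minimizes all three terms on the left of (3) simultaneously. The left side is therefore $\bar f_1(s_1)+\bar f_2(s_2)+\hat g(s)$.

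On the right, choose $k$ such that $k+U$ is nearest to $s$. Again $|k-s|<1$ almost surely, so both terms are minimized. The right side is $\bar f(s)+\hat g(s)$, which is the same number. $\square$

## 4. Exact representation for series-parallel recourse

We first treat general separable costs, because this class is closed under the reductions of Definition 2.1. Completeness is not needed here.

**Theorem 4.1** *Let $W$ be series-parallel without zero rows. There is an integer matrix $M$, with $n+m$ rows and at most $n$ columns, such that for all $f_1,\dots,f_{n+m}\in\mathcal F$*

$$\mathbb E\inf_{y\in U+\mathbb Z^n}\sum_e f_e(a_ey)=\mathbb E\min_{y\in\mathbb R^n}\sum_e\bar f_e\big(a_ey+(MU')_e\big). \tag{5}$$

PROOF. Each $a_eU$ is uniform modulo $1$. By Lemma 3.1, almost surely each $f_e$ is convex on $a_eU+\mathbb Z$ and bounded below there by a deterministic constant. So all expectations are finite. We use induction on $n+m$, the empty matrix being trivial. We call $(MU')_e$ the perturbation of row $e$.

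*Case 1: $W$ has a unit row or a repeated row, up to sign.* Then $a_{e'}=\pm a_e$ for a row $e'$ of $W$ and another row $e$ of $A$. Delete row $e'$ and replace $f_e(x)$ by $f_e(x)+f_{e'}(\pm x)$. The induction hypothesis gives (5), where row $e'$ receives $\pm$ the perturbation of row $e$.

*Case 2: $W$ has a zero column.* The corresponding variable occurs in one term only. Apply Lemma 3.1(a) to that term and the induction hypothesis to the others.

*Case 3: neither applies.* Then some column $j$ of $W$ is $\epsilon=\pm1$ times a unit vector or $\epsilon$ times another column. Deleting it gives a series-parallel matrix $W'$ without zero rows. Let $A'$ be formed from $W'$ as $A$ is from $W$. We change variables from $y$ to $(x,y')\in\mathbb R\times\mathbb R^{n-1}$.

- If column $j$ is $\epsilon$ times the $i$th unit vector, put $x=-\epsilon y_j$ and let $y'$ consist of the other coordinates. Let $a$ be row $i$ of $W'$.
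- If column $j$ is $\epsilon$ times column $l$, put $x=\epsilon y_j$ and $y'_l=y_l+\epsilon y_j$, and keep the other coordinates. Let $a$ be the unit row of $A'$ belonging to $l$.

In both cases two entries of $Ay$ become $\pm x$ and $ay'-x$. The other entries are those of $A'y'$, apart from $ay'$. After renumbering, and reflecting $f_1$ if necessary, the objective reads

$$f_1(x)+f_2(ay'-x)+\sum_{e\ge3}f_e(a'_ey').$$

The change of variables is unimodular. Hence $x$ and $y'$ range over independent, uniformly shifted lattices $U_0+\mathbb Z$ and $t+\mathbb Z^{n-1}$. Fix $t$ outside a null set, and define

$$g(k):=\inf\Big\{\sum_{e\ge3}f_e(a'_ey'):\ y'\in t+\mathbb Z^{n-1},\ ay'=k\Big\},\qquad k\in at+\mathbb Z.$$

This function is bounded below, and it is finite because $a$ has an entry $\pm1$.

Convexity of $g$ follows from the decomposition argument of [2]. Let $y^\pm$ be feasible for $k\pm1$, and put $b=A'(y^+-y^-)/2$. As $A'$ is TU, some integer vector $d$ satisfies $\lfloor b\rfloor\le A'd\le\lceil b\rceil$. Both $y^-+d$ and $y^+-d$ are feasible for $k$. For each $e$, the numbers $a'_e(y^-+d)$ and $a'_e(y^+-d)$ lie between $a'_ey^-$ and $a'_ey^+$ and have the same sum. Thus $2g(k)\le g(k-1)+g(k+1)$.

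By Lemma 3.1(b) there is an $f\in\mathcal F$ as required in Lemma 3.2. It does not depend on $t$. By that lemma and Fubini's theorem, the left side of (5) equals

$$\mathbb E_{U_0}\mathbb E_t\inf_{y'\in t+\mathbb Z^{n-1}}\Big\{f(ay'+U_0)+\sum_{e\ge3}f_e(a'_ey')\Big\}.$$

For each fixed $U_0$, apply the induction hypothesis to $W'$, with cost $f(\cdot+U_0)$ on row $a$. Let $\xi_a$ be the resulting perturbation of that row. Its term becomes

$$\bar f(ay'+\xi_a+U_0)=\min_x\{\bar f_1(x)+\bar f_2(ay'-x+\xi_a+U_0)\}.$$

This is (5), with perturbation $0$ for row 1 and $\xi_a+U_0$ for row 2. $\square$

**Theorem 4.2** *Let $W$ be series-parallel and satisfy the assumptions of Section 2. There is an integer matrix $V$ with at most $n$ columns, depending only on $W$, such that*

$$\mathbb E\,v_q(s+WU)=\mathbb E\,v_q^{LP}\big(s+\tfrac12\mathbf 1+VU'\big) \tag{6}$$

*for all admissible $q$ and all $s\in\mathbb R^m$. Consequently, for an arbitrary random vector $\xi$ with finite mean,*

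$$\omega=\xi+WU\qquad\text{and}\qquad\varphi=\xi+\tfrac12\mathbf 1+VU'$$

*satisfy $Q_q=Q_q^\varphi$ for all admissible $q$.*

PROOF. Let $K=L\|q\|$. By LP duality, for every $b\in\mathbb R^{n+m}$,

$$\min_y\Big\{qy+K\sum_e(b_e-a_ey)^+\Big\}=\min_y\{qy:Ay\ge b\}. \tag{7}$$

If $b$ is integer, both minima are attained at an integer $y$, since $A$ is TU.

Put $u=(-\frac12\mathbf 1,s)$, and set $q_e=0$ for $e>n$. For $\varepsilon>0$ take

$$f_e(x)=q_ex+K\lceil u_e-x\rceil^++\varepsilon x^2,\qquad\bar f_e(x)=q_ex+K\big(u_e+\tfrac12-x\big)^++\varepsilon\big(x^2+\tfrac1{12}\big).$$

Apply (5) and let $\varepsilon\downarrow0$. The infima decrease to their values at $\varepsilon=0$, so (5) holds for $\varepsilon=0$ by monotone convergence.

On the left, write $y=U+k$ and use (7) with $b=\lceil u-AU\rceil$. Almost surely $b=(0,\lceil s-WU\rceil)$, so the infimum is $qU+v_q(s-WU)$.

On the right, (7) gives $\min\{qy:Ay+MU'\ge(0,s+\frac12\mathbf 1)\}$. Let $M^1$ consist of the first $n$ rows of $M$, and $M^2$ of the others. Taking $y+M^1U'$ as the new variable, this minimum becomes

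$$v_q^{LP}\big(s+\tfrac12\mathbf 1+VU'\big)-qM^1U',\qquad V:=WM^1-M^2.$$

Now take expectations and use the symmetry of $U$. The last claim follows by conditioning on $\xi$. $\square$

For these distributions the integer problem and the continuous problem have the same optimal value and the same optimal solutions, for every $T$ and $F$. The proofs construct $V$ from a reduction sequence of $W$. For $W=I$ the matrix $V$ is empty, and (6) is the one-sided simple recourse representation of [6].

**Example 1.** Let $W$ be a $0$–$1$ matrix in which any two column supports are disjoint or nested. A minimal nonempty support is a singleton or consists of equal rows, so $W$ is series-parallel by induction. The same holds for its transpose. This covers hierarchies of flexible resources and cumulative production constraints.

For instance, $W=(I,\mathbf 1)$ describes $m$ dedicated resources and one resource that serves all demands at once. Deleting the unit columns first gives $V=-I$. Hence

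$$\mathbb E\,v_q(s+U+U_0\mathbf 1)=\mathbb E\,v_q^{LP}\big(s+\tfrac12\mathbf 1+U'\big).\qquad\blacksquare$$

Wide normal distributions are very close to distributions of the form $\xi+WU$.

**Corollary 4.1** *Let $W$ be as in Theorem 4.2. Let $\omega=\xi+WZ$, where $Z$ is independent of $\xi$ and normal with mean $0$ and covariance $\tau^2I$, $\tau>0$. Then*

$$e(\omega)\le nL\sum_{k\ge1}\exp(-2\pi^2\tau^2k^2).$$

*A normal $\omega$ with covariance $\sigma^2I$ has this form with $\tau=\sigma/\|W\|$.*

PROOF. Let $\rho$ be the density of $Z_1$. By Poisson summation,

$$\vartheta(x):=\sum_{k\in\mathbb Z}\rho(x+k)=1+2\sum_{k\ge1}\exp(-2\pi^2\tau^2k^2)\cos2\pi kx.$$

The function $G(x)=\sum_{k\ge0}\rho(x-\frac12-k)$ increases on $(-\infty,0]$ from $0$ to $\vartheta(\frac12)/2\le\frac12$. So there is a symmetric random variable $Y_1$ with $\Pr\{Y_1\le x\}=G(x)$ for $x<0$. The density of $Y_1+U_1$ at $x$ is $\Pr\{|Y_1-x|\le\frac12\}$. It equals $\rho(x)$ for $|x|>\frac12$ and $\rho(x)+1-\vartheta(x)$ for $|x|<\frac12$.

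Replace the $Z_j$, one at a time, by independent copies $Y_j+U_j$. For $\|q\|\le1$ and a column $w$ of $W$, the function $x\mapsto v_q^{LP}(\lceil s+xw\rceil)$ varies by at most $L$ on $(-\frac12,\frac12)$. As $1-\vartheta$ has integral zero there, each replacement changes $Q_q$ by at most $\frac L2\sup|1-\vartheta|$. Finally, apply Theorem 4.2 to $(\xi+WY)+WU$. This gives the bound with $\varphi=\xi+WY+\frac12\mathbf 1+VU'$.

The last claim holds because $\sigma^2I-\tau^2WW^\top$ is positive semidefinite. $\square$

## 5. Other totally unimodular recourse matrices

We show that every other TU matrix contains one particular obstruction. Consider

$$W_0=(w^1,w^2,w^3):=\begin{pmatrix}1&0&1\\0&1&1\\1&1&1\end{pmatrix}.$$

Reading row 3 as the middle one of three periods, the columns are an early, a late and a full shift. The LP value functions for the costs $(1,1,1)$, $(1,1,2)$ and $(2,2,3)$ are

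$$g_1(s)=\max\{0,s_1,s_2,s_3\},\qquad g_2(s)=\max\{s_1^++s_2^+,\,s_3\},\qquad g_3=g_1+g_2.$$

Indeed, the three dual polytopes are integral. With unit vectors $e^1,e^2,e^3$, the integer points of the first two are $\{0,e^1,e^2,e^3\}$ and $\{0,e^1,e^2,e^1+e^2,e^3\}$. The integer points of the third are exactly the sums of one point from each set.

For $w\in\mathbb R^3$, let $\partial_w$ be the directional derivative, and put

$$\delta_w\psi(x):=\psi(x+w/2)-\psi(x-w/2)=\mathbb E\,\partial_w\psi(x+Uw).$$

Let $D$ be the product of the six operators $\delta_w$, $w\in\{e^1,e^2,e^3,w^1,w^2,w^3\}$, and let

$$D_1=\delta_{w^1}\delta_{w^2},\qquad D_2=\delta_{w^3}\delta_{e^3},\qquad D_3=D_1+D_2.$$

Define $P,P_1,P_2,P_3$ in the same way, with $\partial$ in place of $\delta$. Then $D\psi=\mathbb E\,P\psi(\cdot+\zeta)$, where $\zeta=U+W_0U'$.

**Lemma 5.1** *For $i=1,2,3$ and $\psi\in C_c^\infty(\mathbb R^3)$,*

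$$\sum_{l\in\mathbb Z^3}g_i(l)\,D\psi(l)=D_i\psi(0),\qquad\int g_i(x)\,D\psi(x)\,dx=\mathbb E\,P_i\psi(\zeta).$$

PROOF. It suffices to take $i=1,2$. Consider the formal series $G_i=\sum_lg_i(l)t^l$. The series $(t_3^{-1}-1)G_i$ is the sum of $t^l$ over the cone $l_3\ge\max\{0,l_1,l_2\}$ if $i=1$, and over the cone $l_3\ge l_1^++l_2^+$ if $i=2$. The first cone is generated by the lattice basis $-e^1,-e^2,w^3$. For the second we use

$$\sum_{k\in\mathbb Z}t_j^kt_3^{k^+}=\frac{1-t_3}{(1-t_j^{-1})(1-t_jt_3)},\qquad j=1,2.$$

It follows that

$$(1-t_1^{-1})(1-t_2^{-1})(1-t_1t_2t_3)(t_3^{-1}-1)\,G_1=1,$$

$$(1-t_1^{-1})(1-t_2^{-1})(1-t_1t_3)(1-t_2t_3)(t_3^{-1}-1)\,G_2=1-t_3.$$

With $[w]:=t^{w/2}-t^{-w/2}$, these identities read

$$[e^1][e^2][e^3][w^3]\,G_1=1,\qquad[e^1][e^2][e^3][w^1][w^2]\,G_2=[e^3].$$

Multiply them by $[w^1][w^2]$ and $[w^3]$, respectively, and replace each monomial $t^x$ by $\psi(x)$. This gives the first formula.

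Apply that formula to $\psi(h\,\cdot)$, divide by $h^2$ and let $h\downarrow0$. As $g_i$ is positively homogeneous, convergence of Riemann sums gives $\int g_i\,P\psi=P_i\psi(0)$. Applying this to $\psi(\cdot+\zeta)$ and taking expectations gives the second formula. $\square$

**Lemma 5.2** *Let $W$ be TU but not series-parallel. There are a matrix $\Pi$, consisting of three rows of a unimodular $m\times m$ matrix, a vector $d\in\mathbb Z^m$, admissible $q^1,q^2,q^3$, and row vectors $\kappa^1,\kappa^2,\kappa^3$, such that for all $s$*

$$v_{q^i}^{LP}(s+kd)-\kappa^i(s+kd)\ \downarrow\ g_i(\Pi s)\qquad\text{as }k\to\infty.$$

PROOF. By the theorem quoted in Section 2, there is a set $J$ of $m-3$ independent columns of $X$ whose contraction contains the matroid of $K_4$. Extend $J$ to a basis by the three edges at one node of $K_4$. Let $\Pi$ consist of the rows of the inverse basis matrix that belong to these edges. Then $\Pi X$ is TU, and the columns in $J$ span $\ker\Pi$.

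The other three edges give dependent columns of $\Pi X$ with supports $\{1,2\},\{1,3\},\{2,3\}$. After changing signs of rows, they are $\pm(e^j-e^l)$. Total unimodularity then prevents any column from having two equal nonzero entries. Thus, with $e^0:=0$, the nonzero columns of $\Pi X$ are arcs $e^j-e^l$ of a digraph on $\{0,1,2,3\}$ in which every two nodes are adjacent.

By completeness these columns positively span $\mathbb R^3$, so the digraph is strongly connected. A strongly connected digraph in which every two nodes are adjacent has a directed Hamiltonian cycle (Camion's theorem, see [1]). Let $b^1,\dots,b^4$ be its arcs in order. The two chords supply one of $b^1+b^2$, $b^3+b^4$ and one of $b^2+b^3$, $b^4+b^1$. After a cyclic renumbering they are $b^1+b^2$ and $b^2+b^3$. Compose $\Pi$ with the unimodular map that sends $b^1,b^3,b^4$ to $-e^1,-e^2,-e^3$. Now $\Pi X$ contains all columns of $(W_0,-I)$.

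Fix $i$, and put $\pi_e=g_i(\Pi x_e)\ge0$ and $q^i=\pi A$. Let $\kappa^i$ consist of the last $m$ entries of $\pi$. Then

$$v^{LP}_{q^i}(s)-\kappa^is=\min\{\pi y:Xy=s,\ y\ge0\}.$$

Take $d=\sum_{e\in J}x_e$. The columns in $J$ have zero cost and span $\ker\Pi$. Hence the value at $s+kd$ decreases to $\min\{\pi y:\Pi Xy=\Pi s,\ y\ge0\}$. This minimum is at least $g_i(\Pi s)$ because $g_i$ is sublinear. It is at most $g_i(\Pi s)$ because the columns of $(W_0,-I)$ are available at no more than their original costs. $\square$

**Lemma 5.3** *In the setting of Lemma 5.2, suppose that $|Q_{q^i}-Q^\varphi_{q^i}-b|\le\varepsilon$ on $\mathbb R^m$ for some constant $b$. Then there is a bounded $\mathbb Z^m$-periodic function $p$ such that*

$$\big|\mathbb E\,g_i(\Pi\lceil\omega-z\rceil)-\mathbb E\,g_i(\Pi(\varphi-z))+p(z)\big|\le\varepsilon,\qquad z\in\mathbb R^m. \tag{8}$$

*Moreover, with $\eta:=-\Pi(\omega+\frac12\mathbf 1+U)$ and $\chi:=\zeta-\Pi\varphi$,*

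$$\big|\mathbb E\,D_i\psi(\eta)-\mathbb E\,P_i\psi(\chi)\big|\le\varepsilon\,\|P\psi\|_{L^1},\qquad\psi\in C_c^\infty(\mathbb R^3). \tag{9}$$

PROOF. Evaluate the hypothesis at $z-kd$ and let $k\to\infty$ through the integers. Monotone convergence gives (8), with $p(z)=\kappa^i\,\mathbb E[\lceil\omega-z\rceil-(\varphi-z)]-b$.

Multiply the expression in (8) by $(D\psi)(-\Pi z)$ and integrate over $\mathbb R^m/(\mathbb Z^m\cap\ker\Pi)$. This space is the product of $\mathbb R^3$ and a torus of volume one, and $\Pi$ is the projection onto $\mathbb R^3$. So the integral is at most $\varepsilon\|D\psi\|_{L^1}\le\varepsilon\|P\psi\|_{L^1}$ in absolute value.

The term $p$ contributes nothing, since $\sum_{l\in\mathbb Z^3}D\psi(x+l)=0$ for every $x$. In the first term substitute $\omega-z=k-t$, with $k\in\mathbb Z^m$ and $t\in[0,1)^m$. It becomes $\mathbb E\sum_lg_i(l)D\psi(l+\eta)$. The second term becomes $\mathbb E\int g_i(x)D\psi(x-\Pi\varphi)\,dx$. Lemma 5.1 now gives (9). $\square$

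So integer recourse involves a difference operator where continuous recourse involves the corresponding differential operator. We separate the two by a polynomial that solves $P_3\psi=0$ but not $D_3\psi=0$.

**Theorem 5.1** *Let $W$ satisfy the assumptions of Section 2 and be TU but not series-parallel. There are $\gamma>0$ and an admissible $q^*$, depending only on $W$, such that the following holds for all $\omega$, all $\varphi$, all $z_0\in\mathbb R^m$ and all $R\ge1$.*

*(a) If $\Pr\{\|\omega-z_0\|>R\}\le\gamma$, then $e(\omega,\varphi)\ge\gamma/R$. This remains true if a constant depending on $q$ may be added to $Q_q^\varphi$.*

*(b) If $\Pr\{\|\omega-z_0\|>R\}\le\gamma/R^2$, then*

$$\sup_z|Q_{q^*}(z)-Q_{q^*}^\varphi(z)-b|\ge\gamma/R\qquad\text{for every }b\in\mathbb R.$$

PROOF. Translating $\omega$ and $\varphi$, we may take $z_0=0$. Choose an integer $K$ with $R\le K\le CR$ such that $\|\zeta\|\le K$, and such that $\|\eta\|\le K$ and $\|\Pi\lceil\omega\rceil\|\le K$ whenever $\|\omega\|\le R$. Put $r=5K$.

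Let $\theta=(3,4,-1)$, so that $\theta w^1=2$, $\theta w^2=3$, $\theta w^3=6$ and $\theta e^3=-1$. On polynomials in $t=\theta x$, with $\partial=d/dt$, our operators act as

$$P_1=6\partial^2,\quad P_2=-6\partial^2,\quad D_1=6\partial^2+\tfrac{13}4\partial^4+\cdots,\quad D_2=-6\partial^2-\tfrac{37}4\partial^4-\cdots. \tag{10}$$

Fix $\beta\in C_c^\infty(\mathbb R^3)$ equal to $1$ on the ball of radius $2$, and put $\psi_k(x)=(\theta x)^k\beta(x/r)$ for $k=4,6$. The derivatives of $\psi_k$ of order $j$ are $O(r^{k-j})$ uniformly and $O(r^{k-j+3})$ in $L^1$. At points with $\|x\|\le r$, the operators in (10) do not see the cutoff.

(a) Let $\varepsilon$ be such that the hypothesis of Lemma 5.3 holds for both $i=1$ and $i=2$. Apply (9) with $i=1$ to $P_2\psi_6$ and with $i=2$ to $P_1\psi_6$, and subtract. The terms containing $\chi$ cancel. With $H=(D_1P_2-D_2P_1)\psi_6$ we obtain

$$|\mathbb E\,H(\eta)|\le C\varepsilon r.$$

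By (10), $H(x)=36\cdot6!$ for $\|x\|\le r$. Furthermore,

$$H(x)=\mathbb E\big[P_1P_2\psi_6(x+U_1w^1+U_2w^2)-P_1P_2\psi_6(x+U_1w^3+U_2e^3)\big].$$

Both perturbations are bounded and have mean zero. By Taylor's formula, $|H|$ is at most a constant times the largest sixth derivative of $\psi_6$, so $|H|\le C$. Therefore

$$1\le C\varepsilon R+C\Pr\{\|\omega\|>R\}.$$

This proves (a) for small enough $\gamma$.

(b) Take $q^*=q^3$, and let $\varepsilon$ be the supremum in (b). By (10), $D_3\psi_4=-144$ and $P_3\psi_4=0$ for $\|x\|\le r$. Both functions are bounded by $Cr^2$ everywhere. So (9) gives

$$144\le C\varepsilon r+Cr^2\big(\Pr\{\|\omega\|>R\}+\Pr\{\|\chi\|>r\}\big). \tag{11}$$

It remains to bound the tail of $\chi$. Subtracting (8) at two integer points gives

$$|\mathbb E\,h(\Pi\lceil\omega\rceil)-\mathbb E\,h(\Pi\varphi)|\le2\varepsilon\qquad\text{for }h(x)=g_3(x+l+Ke^j)-g_3(x+l),\ l\in\mathbb Z^3.$$

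Let the two coordinates of $l$ other than $l_j$ tend to $-\infty$. Then $h$ converges boundedly to $2(x_j+l_j+K)^+-2(x_j+l_j)^+$. The choices $l_j=-2K$ and $l_j=K$ yield

$$\Pr\{\pm(\Pi\varphi)_j\ge2K\}\le\Pr\{\pm(\Pi\lceil\omega\rceil)_j>K\}+\varepsilon/K.$$

If $\|\chi\|>5K$, then $|(\Pi\varphi)_j|\ge2K$ for some $j$. Hence $\Pr\{\|\chi\|>r\}\le3\Pr\{\|\omega\|>R\}+6\varepsilon/K$, and (11) becomes

$$1\le C\varepsilon R+CR^2\Pr\{\|\omega\|>R\}.$$

This proves (b) for small enough $\gamma$. $\square$

By Markov's inequality, part (a) shows that for every $\omega$

$$e(\omega)\ge\frac{1}{C\,(1+\mathbb E\|\omega-\mathbb E\omega\|)}. \tag{12}$$

The hypothesis of (b) holds for large $R$ whenever $\omega$ has finite variance. In (b), the vector $\varphi$ may be tailored to $q^*$.

**Example 2.** Take $W=W_0$, $q=(2,2,3)$ and $\omega=W_0U$. Then

$$Q_q(z)=\mathbb E\,g_1(\lceil\omega-z\rceil)+\mathbb E\,g_2(\lceil\omega-z\rceil).$$

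The two terms are the expected value functions of the series-parallel matrices $(w^3)$ and $(w^1,w^2)$ with unit costs. Theorem 4.2 applies to each, so $Q_q$ is convex and is its own convex hull.

The proof of Theorem 5.1(b) applies with $\Pi=I$ and $q^*=q$. So $Q_q$ is at positive distance from all functions $Q_q^\varphi+b$. Thus no other choice of distribution can repair the convex hull statement of [14]. In contrast to simple recourse, convexity does not imply representability. $\blacksquare$

## 6. General complete recourse

For matrices that are not TU, the obstruction lies in the mean integrality gap of a Gomory relaxation. These means are also used in [10].

Call a set $B$ of $n$ independent rows of $A$ a basis. For $\pi\ge0$ supported on $B$, define

$$\Gamma_B(\pi):=\mathbb E\min\{\pi_Br:\ r\ge0,\ r\in A_B(U+\mathbb Z^n)\}-\tfrac12\pi\mathbf 1.$$

**Lemma 6.1** *(a) If $|\det A_B|=1$ or $\pi$ is a unit vector, then $\Gamma_B(\pi)=0$. If $|\det A_B|\ge2$, then $\Gamma_B(\pi)\ge\frac12\min_{e\in B}\pi_e$.*

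*(b) Let $q=\pi A$ and $u=(0,\ \mathbb E\varphi-\mathbb E\omega-\frac12\mathbf 1)\in\mathbb R^{n+m}$. Then $\Gamma_B(\pi)-\pi u$ lies between the infimum and the supremum of $Q_q-Q_q^\varphi$.*

PROOF. (a) All points of $A_B(U+\mathbb Z^n)$ have the same vector of fractional parts, and each component of this vector has mean $\frac12$. The vector itself belongs to $A_B(U+\mathbb Z^n)$ with probability $1/|\det A_B|$, the expected number of points in $[0,1)^n$. Otherwise every feasible $r$ exceeds it by at least $1$ in some component. This proves the two claims involving the determinant.

Since the entries of $a_e$ are relatively prime, some point of the set has $r_e\in[0,1)$. Its other components can be made nonnegative, because $A_B\mathbb Z^n\supseteq(\det A_B)\mathbb Z^n$. This proves the claim for unit vectors.

(b) Choose integer vectors $y^0$ and $d$ such that $Ay^0-(0,d)$ is $0$ on $B$ and $1$ off $B$. As $k\to\infty$, the value $v_q^{LP}(s+kd)-kqy^0$ decreases to $\pi(0,s)$. Likewise, $v_q(s+kd)-kqy^0$ decreases to

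$$\pi(0,s)+\min\{\pi_Br:\ r\ge0,\ r\in A_B\mathbb Z^n-(0,s)_B\}.$$

Hence $(Q_q-Q_q^\varphi)(z-kd)$ converges to

$$\mathbb E\min\{\pi_Br:\ r\ge0,\ r\in A_B\mathbb Z^n-(0,\omega-z)_B\}-\pi(0,\mathbb E\varphi-\mathbb E\omega).$$

Average this over $z=Wt$, with $t$ uniform on $[0,1)^n$, and substitute $r'=r+(t,0)_B$. The components of $r$ that change are integers, so $r\ge0$ if and only if $r'\ge0$. Moreover, $r'$ ranges over $A_B(t+\mathbb Z^n)-(0,\omega)_B$, which has the same law as $A_B(U+\mathbb Z^n)$. The average is therefore $\Gamma_B(\pi)-\pi u$. $\square$

**Theorem 6.1** *Let $W$ satisfy the assumptions of Section 2 and not be TU.*

*(a) There is a $\gamma>0$ such that $e(\omega,\varphi)\ge\gamma$ for all $\omega$ and $\varphi$.*

*(b) If every row of $W$ has an entry $+1$, this remains true when a constant depending on $q$ may be added to $Q_q^\varphi$.*

PROOF. (a) Some basis $B$ has $|\det A_B|\ge2$. Lemma 6.1 for unit vectors gives $|u_e|\le\|a_e\|\,e(\omega,\varphi)$ for $e\in B$. For the incidence vector of $B$ it then gives $\frac12\le2\,e(\omega,\varphi)\sum_{e\in B}\|a_e\|$.

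(b) Let $\varepsilon$ be the error when constants are allowed. Suppose $\pi,\pi'\ge0$ are supported on bases $B,B'$ and $\pi A=\pi'A=q$. Lemma 6.1(b) gives

$$|\Gamma_B(\pi)-\Gamma_{B'}(\pi')-(\pi-\pi')u|\le2\|q\|\varepsilon. \tag{13}$$

Let $W_i$ be a row with $W_{ij}=1$, and let $W_i^+,W_i^-$ be its positive and negative parts. Take $q=W_i^+=W_i+W_i^-$. The first expression uses the basis of all unit rows. The second uses that basis with unit row $j$ replaced by $W_i$. Both bases are unimodular, so (13) gives $|u_{n+i}|\le C\varepsilon$. Thus $\|u\|\le C\varepsilon$.

By basis exchange, some set $S$ of $n+1$ rows contains both a unimodular and a non-unimodular basis. Let $\mu\ne0$ be an integer vector supported on $S$ with $\mu A=0$. The set $S\setminus\{e\}$ is a basis exactly when $\mu_e\neq0$. By completeness, $\mu$ has entries of both signs. Hence there are $e,e'$ with $\mu_e\mu_{e'}<0$ such that $B=S\setminus\{e\}$ is not unimodular and $B'=S\setminus\{e'\}$ is. We may assume $\mu_e>0$.

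Put $\pi_{e'}=|\mu_{e'}|$, and $\pi_l=1+|\mu_l|$ for the other $l\in B$. Then $\pi'=\pi+\mu$ is nonnegative and supported on $B'$. By Lemma 6.1(a) and (13), $\frac12\le C\varepsilon$. $\square$

We can now complete the classification.

**Theorem 6.2** *Under the assumptions of Section 2, there exist $\omega$ and $\varphi$ with $Q_q=Q_q^\varphi$ for all admissible $q$ if and only if $W$ is series-parallel.*

*Moreover, let $\omega_\sigma$ be normal with covariance $\sigma^2I$, $\sigma\ge1$. With constants depending only on $W$,*

$$e(\omega_\sigma)=\begin{cases}O\big(\exp(-2\pi^2\sigma^2/\|W\|^2)\big)&\text{if $W$ is series-parallel,}\\ \Theta(1/\sigma)&\text{if $W$ is TU but not series-parallel,}\\ \Theta(1)&\text{if $W$ is not TU.}\end{cases}$$

*In the second case, every $\alpha$-approximation attains the optimal order.*

PROOF. The first claim follows from Theorem 4.2, (12) and Theorem 6.1. Corollary 4.1 gives the first estimate. Theorem 6.1 and (2) give the third.

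In the second case, (12) gives the lower bound. For the upper bound we use the error bound of [11]. If $W$ is TU and the components of $\omega$ are independent, with densities of total variation $\Delta_1,\dots,\Delta_m$, then every $\alpha$-approximation has uniform error at most an absolute constant times $\sum_i\lambda_i^*\Delta_i$. Here $\lambda_i^*=\max\{\lambda_i:\lambda\ge0,\ \lambda W\le q\}$. In our case $\lambda_i^*\le L\|q\|$ and $\Delta_i=2/(\sigma\sqrt{2\pi})$. $\square$

The classification concerns all admissible costs. If the costs are restricted, (6) can hold for further matrices.

**Example 3.** Suppose the last nonzero entry of each row of $W$ is $1$ and the other entries are nonpositive integers. Precedence constraints in project networks and bills of materials have this form, and $W$ need not be TU. We show that (6) holds for all $q\ge0$, with $V=W^-$.

Let $t$ be uniform on $[0,1)^n$. Then $v_q(s-Wt)+qt=qy$, where $y$ is the least point of $t+\mathbb Z^n$ with $y\ge0$ and $Wy\ge s$. Successively, $y_j=\ell_j+t'_j$, where $\ell_j$ is the largest lower bound on $y_j$ given $y_1,\dots,y_{j-1}$, and $t_j'$ is the fractional part of $t_j-\ell_j$.

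As $\ell_j$ depends only on $t_1,\dots,t_{j-1}$, the vector $t'$ is again uniform on $[0,1)^n$. Also, $\ell$ is the least solution of $\ell\ge0$, $W\ell\ge s+W^-t'$. Hence

$$\mathbb E\,v_q(s-Wt)=\mathbb E\,v_q^{LP}(s+W^-t').$$

Replacing $s$ by $s+\frac12W\mathbf 1$ and using $W^+\mathbf 1=\mathbf 1$ gives (6). $\blacksquare$

## 7. Summary and conclusions

We have determined the reach of the approach of [14] for complete, pure integer recourse, when one modified distribution must serve all admissible costs. It can be exact precisely for series-parallel recourse matrices, which are easy to recognize. For these matrices, a bounded perturbation of any distribution with finite mean gives an integer model that equals an explicit continuous one. For normal distributions the error is exponentially small in the variance.

Every other TU matrix contains the three-period shift problem in the sense of Lemma 5.2. For such matrices no choice of distribution improves the order $1/\sigma$ of the $\alpha$-approximations. Without total unimodularity, the error stays bounded away from zero.

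The lower bounds do not cover continuous models with additional constraints or with random costs. Example 2 shows that the latter can do more, since its expected value function is a sum of two continuous recourse functions with different costs and distributions. It remains open which matrices admit an exact representation of that more general kind.
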